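# Beyond Pareto tails: exact minimax risk and a speed limit on regular tail scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Gardes, Girard and Guillou placed Weibull-type and Pareto-type tails in one family, in which log-quantiles are nearly affine in a known scale function. They observed that the slope $\theta$ is estimated faster when the tail is heavier. In this paper, we determine how far this improvement goes. The scale is known and satisfies a von Mises-type regularity condition, and the second-order remainder is bounded by a power. For all such scales heavier than the Pareto one, we obtain the exact asymptotic minimax risk under bounded symmetric losses and attain it with weighted log-spacings. In particular, the normalized Hill statistic is exactly minimax in the case $\tau>1$ left open by these authors. No regular scale allows the uniform rate $\sqrt n/\log\log n$. More precisely, a rate $v_n$ with $v_n^2/n$ non-increasing is attainable on some regular scale if and only if $\sum v_n^2\log\log n/(n^2\log n)<\infty$.

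**AMS Subject Classifications:** 62G32, 62G20, 62C20.

**Keywords:** Super-heavy tails, log-spacings, minimax lower bound, local asymptotic normality, extreme quantile.

## 1 Motivations

Let $X_1,\dots,X_n$ be independent positive random variables with distribution function $F$, and let $x_p=\bar F^{\leftarrow}(p)$ be the upper quantile of order $p$. Gardes, Girard and Guillou [10] study the tails for which, with $t=\log(1/p)$,

$$\log x_p=\theta K_\tau(t)+\log\ell\big(e^{K_\tau(t)}\big),\qquad K_\tau(t)=\int_1^t u^{\tau-1}du. \tag{1}$$

Here $\ell$ is slowly varying, $\tau\in[0,1]$ is known and $\theta>0$ is to be estimated. Under a second-order condition with parameter $\rho<0$, they prove the asymptotic normality of a normalized Hill statistic. Its rate increases from $(\log n)^{|\rho|+o(1)}$ for Weibull tails ($\tau=0$) to $n^{|\rho|/(1+2|\rho|)+o(1)}$ for Pareto tails ($\tau=1$). They conclude that heavier tails give better rates, and they leave the super-heavy case $\tau>1$ for future work.

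The parameter $\tau\in[0,1]$ was later estimated in [8]. The log-generalized Weibull model [1, 17] contains tails similar to those with $\tau>1$, and quantile estimators are available for it. A test for super-heavy tails is given in [9], and log-Pareto models are fitted in [6]. As for lower bounds, the optimal rate for Pareto tails is due to [13] and sharp risk bounds to [7]. Semiparametric bounds for Pareto and Weibull tails are given in [2], and the cost of an unknown $\rho$ for Pareto tails is studied in [3, 4]. We know of no published minimax result for super-heavy tails.

Our goal is to find out where the improvement observed in [10] stops, and whether log-spacings remain efficient along the way. To this end, we replace $K_\tau$ by an arbitrary regular scale $K$. Beyond the Pareto case, the optimal rate is always $n^{1/2-o(1)}$, and we compute it with its constant. It is always $o(\sqrt n/\log\log n)$, and a series test describes the exact boundary. The lower bounds rest on local asymptotic normality, as in [2, 7]. The estimators follow the classical idea that a location-scale model can be fitted efficiently by combining order statistics [5, 16].

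The model and the estimators are defined in Section 2 and the results are stated in Section 3. Section 4 discusses the assumptions, and Section 5 contains the proofs.

## 2 Model and estimators

### 2.1 Definition and first properties

A *scale* is a $C^2$ function $K:(0,\infty)\to\mathbb R$ such that $K'>0$ and $K(t)\to\infty$ as $t\to\infty$. For $\rho<0$ and $C>0$, let $\mathcal F=\mathcal F(K,\rho,C)$ be the set of distributions on $(0,\infty)$ such that, for some $\theta=\theta(F)>0$ and $c\in\mathbb R$,

$$\big|\log\bar F^{\leftarrow}(e^{-t})-c-\theta K(t)\big|\le C\theta e^{\rho K(t)}\quad\text{for all }t\ge1. \tag{2}$$

If (1) and the second-order condition $(\mathbf A_2(\rho))$ of [10] hold with an auxiliary function $b(x)=O(x^\rho)$, then $F\in\mathcal F(K_\tau,\rho,C)$ for some $C$, see [11], Theorem B.2.2. The scale is called *super-heavy* if $K'(t)\to\infty$. In that case $\bar F$ is slowly varying.

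Let $E$ be a standard exponential variable and $Z=K(E)$. Denote by $\bar G$ and $g$ the survival function and the density of $Z$, and by $f(w)=e^wg(e^w)$ the density of $\log Z$ in the upper tail. The distribution $F_0$ of $e^Z$ belongs to $\mathcal F$, with $\theta=1$.

A positive $C^1$ function $\varphi$, integrable at infinity, is said to satisfy $(\mathbf V(\eta))$, $\eta\in[0,1]$, if $-\varphi'/\varphi\sim1/a$ at infinity for a positive $C^1$ function $a$ with $a'\to\eta$. The scale is called *regular* if one of the following holds:

$(\mathbf R_1(\gamma))$ $\ K''(t)/K'(t)\to\gamma\in[0,\infty)$.

$(\mathbf R_2(\eta))$ $\ f$ satisfies $(\mathbf V(\eta))$ with $a(w)\to\infty$.

For large $z$, we set

$$I(z)=\frac{\bar G(z)}{(1+\gamma)^2}\ \text{ under }(\mathbf R_1(\gamma)),\qquad I(z)=\frac{f(\log z)}{(1+\eta)\,a(\log z)}\ \text{ under }(\mathbf R_2(\eta)).$$

This quantity measures the information on $\log\theta$ carried by the values of $Z$ above $z$. It is continuous and ultimately decreasing, since $(\log(f/a))'=-(1+\eta+o(1))/a$. For large $n$, we can thus define $z_n\to\infty$ and $r_n\to\infty$ by

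$$r_n^2=nI(z_n)=e^{-2\rho z_n}. \tag{3}$$

We write $\log_2=\log\log$ and $\log_3=\log\log\log$. The first proposition shows that regularity puts no restriction on the heaviness of the tail.

**Proposition 1**

*(i) Every scale which is ultimately a logarithmico-exponential function in the sense of Hardy [14] (a finite expression in algebraic operations, $\exp$ and $\log$) is regular.*

*(ii) Under $(\mathbf R_1(\gamma))$, $K'/K\to\gamma$. Under $(\mathbf R_2(\eta))$, $K'/K\to\infty$, so that $K$ is super-heavy.*

*(iii) If $K$ is regular and super-heavy, then $z_n\sim\log n/(2|\rho|)$ and $r_n=n^{1/2-o(1)}$. Under $(\mathbf R_2(\eta))$, $r_n^2\sim nI(\log n)$.*

### 2.2 Examples

The scales $K_\tau$, $\tau\ge0$, satisfy $(\mathbf R_1(0))$ and are super-heavy when $\tau>1$. Proposition 1 gives the following values, where $\gamma,\beta>0$.

| $K(t)$ | Condition | $r_n^2$, up to a factor $1+o(1)$ |
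|---|---|---|
| $K_\tau(t)$, $\tau>1$ | $\mathbf R_1(0)$ | $n\exp\{-(1+o(1))(-\tau\log n/(2\rho))^{1/\tau}\}$ |
| $e^{\gamma t}$ (log-Pareto) | $\mathbf R_1(\gamma)$ | $n(1+\gamma)^{-2}(-2\rho/\log n)^{1/\gamma}$ |
| $\exp(e^{\beta t})$ | $\mathbf R_2(\frac{\beta}{1+\beta})$ | $\frac{(1+\beta)^2}{\beta^2(1+2\beta)}\,n(\log_2n)^{-2-1/\beta}$ |
| $\exp\exp(e^t)$ | $\mathbf R_2(1)$ | $\frac12 n(\log_2n\,\log_3n)^{-2}$ |

### 2.3 Definition of the estimators

Let $X_{(1)}\ge\dots\ge X_{(n)}$ be the order statistics. Under $(\mathbf R_1(\gamma))$, for $\alpha\ge0$ with $\alpha>\gamma-1/2$, we consider

$$\hat\theta^{(\alpha)}_n(k)=\frac1{\mu_\alpha(\log(n/k))}\sum_{j=1}^{k-1}\Big(\frac j{k-1}\Big)^{1+\alpha}\log\frac{X_{(j)}}{X_{(j+1)}},\qquad \mu_\alpha(t)=\int_0^\infty e^{-(1+\alpha)s}K'(t+s)\,ds. \tag{4}$$

When $\alpha=0$ the sum is the Hill statistic and, for $K=K_\tau$, (4) is the estimator of [10]. When $\alpha>0$ the sum is a probability weighted moment [15] of the log-excesses.

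Under $(\mathbf R_2(\eta))$, we combine selected order statistics in the manner of [16]. Let $m\ge2$ and $\omega_0=\log_2n+\sqrt{a(\log_2n)}$. For $0\le i\le m^2$, put

$$\omega_i=\omega_0+\frac im\,a(\omega_0),\quad\zeta_i=e^{\omega_i},\quad u_i=\bar G(\zeta_i),\quad f_i=f(\omega_i),\quad j_i=\lceil nu_i\rceil .$$

For $i\ge1$, the ratio $R_i=\log(X_{(j_i)}/X_{(j_0)})/(\zeta_i-\zeta_0)$ is the slope of a chord of the quantile-quantile plot. With sums over $1\le i<m^2$, we define

$$\check\theta_n(m)=\frac{\sum\pi_i(f_iR_i-f_{i+1}R_{i+1})}{\sum\pi_i(f_i-f_{i+1})},\qquad\pi_i=\frac{f_i-f_{i+1}}{u_i-u_{i+1}}. \tag{5}$$

This estimator involves neither $\rho$ nor $C$.

## 3 Asymptotic properties

Throughout, $N$ is a standard Gaussian variable. The loss $L$ is bounded, continuous, even, non-constant and non-decreasing on $[0,\infty)$, with $L(0)=0$. The maximal risk of an estimator $\tilde\theta_n$ is

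$$\mathcal R_n(\tilde\theta_n)=\sup_{F\in\mathcal F}\mathbb E_FL\big(r_n(\tilde\theta_n/\theta-1)\big).$$

A rate $(v_n)$ is *attainable* on $\mathcal F$ if, for some estimator, $v_n(\tilde\theta_n/\theta-1)=O_{\mathbb P}(1)$ uniformly on $\mathcal F$.

### 3.1 Main results

We begin with the lower bounds, which apply to all estimators.

**Theorem 1** *Let $K$ be regular.*

*(i) Every rate attainable on $\mathcal F$ is $O(r_n)$.*

*(ii) If $K$ is super-heavy, then $\liminf_n\inf_{\tilde\theta_n}\mathcal R_n(\tilde\theta_n)\ge\mathbb EL(N)$.*

For $K_\tau$ with $\tau\le1$, the sequence $k_n=r_n^2$ solves condition (8) of [10] with $b(x)=x^\rho$ and $\lambda=1$. By (i), the rate obtained there cannot be improved uniformly on $\mathcal F$. The next theorem shows that (ii) is exact.

**Theorem 2** *Let $K$ be regular and super-heavy. The following convergences hold uniformly on $\mathcal F$.*

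*(i) Under $(\mathbf R_1(\gamma))$, let $\alpha\ge0$, $\alpha>\gamma-1/2$ and $k_n=\lceil n\bar G(z_n)\rceil$. Then,*

$$r_n\Big(\frac{\hat\theta_n^{(\alpha)}(k_n)}\theta-1\Big)\xrightarrow{d}\mathcal N\Big(0,\ 1+\frac{(\alpha-2\gamma)^2}{(1+\gamma)^2(1+2\alpha-2\gamma)}\Big).$$

*(ii) Under $(\mathbf R_2(\eta))$, there is a sequence $m_n\to\infty$, depending only on $K$, such that $r_n(\check\theta_n(m_n)/\theta-1)\xrightarrow{d}\mathcal N(0,1)$.*

*In both cases, $\inf_{\tilde\theta_n}\mathcal R_n(\tilde\theta_n)\to\mathbb EL(N)$, whatever the value of $C$.*

For such scales, an estimator is called *minimax* if its maximal risk tends to $\mathbb EL(N)$. Thus $\hat\theta_n^{(2\gamma)}(k_n)$ and $\check\theta_n(m_n)$ are minimax. We now let the scale vary.

**Theorem 3** *Fix $\rho<0$ and $C>0$.*

*(i) For every regular scale, $r_n=o(\sqrt n/\log_2n)$.*

*(ii) Let $(v_n)$ be a positive sequence with $v_n^2/n$ ultimately non-increasing. There exists a regular scale $K$ such that $(v_n)$ is attainable on $\mathcal F(K,\rho,C)$ if and only if*

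$$\sum_{n\ge3}\frac{v_n^2\,\log_2n}{n^2\log n}<\infty. \tag{6}$$

For instance, the rate $\sqrt n/(\log_2n\,(\log_3n)^s)$ is attainable on some regular scale exactly when $s>1/2$. The next result identifies when the weights in (4), and the knowledge of $\rho$, are needed.

**Proposition 2** *Let $K$ be regular and super-heavy.*

*(i) Under $(\mathbf R_1(\gamma))$ with $\gamma<1/2$, the normalized Hill statistic $\hat\theta_n^{(0)}(k_n)$ is minimax for some deterministic intermediate sequence $(k_n)$ if and only if $\gamma=0$.*

*(ii) Let $\rho_1<\rho_2<0$. There exists an estimator which is minimax on both $\mathcal F(K,\rho_1,C)$ and $\mathcal F(K,\rho_2,C)$ if and only if $(\mathbf R_2(\eta))$ holds.*

Finally, consider an extreme quantile of order $p_n\le1/n$ and let $d_n=K(\log(1/p_n))$. Following [10], we extrapolate by

$$\hat x_{p_n}=X_{(k)}\exp\{\theta_n^*(d_n-z)\},$$

where $(\theta_n^*,k,z)$ is $(\hat\theta_n^{(2\gamma)}(k_n),k_n,z_n)$ under $(\mathbf R_1(\gamma))$ and $(\check\theta_n(m_n),j_0,\zeta_0)$ under $(\mathbf R_2(\eta))$.

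**Theorem 4** *Let $K$ be regular and super-heavy and $p_n\le1/n$. Then, uniformly on $\mathcal F$,*

$$\frac{r_n}{\theta d_n}\log\frac{\hat x_{p_n}}{x_{p_n}}\xrightarrow{d}\mathcal N(0,1),$$

*while every estimator $\tilde x_n>0$ satisfies*

$$\liminf_n\sup_{F\in\mathcal F,\ \theta\le2}\mathbb E_FL\Big(\frac{r_n}{\theta d_n}\log\frac{\tilde x_n}{x_{p_n}}\Big)\ge\mathbb EL(N).$$

*Hence $\tilde x_n/x_{p_n}\to1$ in probability can be achieved uniformly on $\{F\in\mathcal F:\theta\le2\}$ if and only if $d_n=o(r_n)$.*

### 3.2 Application to the case $\tau>1$

**Corollary 1** *Let $K=K_\tau$ with $\tau>1$. The estimator of [10] with $k_n=\lceil r_n^2\rceil$ satisfies $\sqrt{k_n}(\hat\theta^{(0)}_n(k_n)/\theta-1)\xrightarrow{d}\mathcal N(0,1)$ uniformly on $\mathcal F$, and it is minimax. Moreover, with $s_n=(\tau\log n/(2|\rho|))^{1/\tau}$,*

$$r_n^2=n\exp\Big\{-s_n+\frac{s_n^2}{\tau\log n}(1+o(1))\Big\}.$$

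*In particular, $r_n^2\sim ne^{-s_n}$ if $\tau>2$, and $r_n^2\sim e^{1/(2|\rho|)}ne^{-s_n}$ if $\tau=2$.*

The same balance between bias and variance leaves an asymptotic bias when $\tau\le1$, see [10], Theorem 1. The threshold $\tau=2$ for the variance mirrors the threshold $\tau=1/2$ found for the bias in [10], Proposition 5.

### 3.3 Application to log-Pareto tails

For $K(t)=e^{\gamma t}$, Theorems 2 and 4 give the following.

**Corollary 2** *The estimator $\hat\theta_n^{(2\gamma)}(k_n)$ is minimax, with asymptotic variance*

$$\frac{\theta^2(1+\gamma)^2}{n}\Big(\frac{\log n}{2|\rho|}\Big)^{1/\gamma}.$$

*If $\gamma<1/2$, using the Hill statistic at the same $k_n$ replaces $(1+\gamma)^2$ by $(1+\gamma)^2+4\gamma^2/(1-2\gamma)$. The quantile $x_{1/n}$ can be estimated with vanishing relative error, in the sense of Theorem 4, if and only if $\gamma<1/2$.*

## 4 Concluding remarks

Regularity cannot be dropped from Theorem 3. Let $\tau>1$, and let $K$ be a smooth scale with $K(j)=K_\tau(j)$ and $K(j+\frac14)-K(j-\frac14)\le e^{-j^\tau}$ for all integers $j\ge1$. Take $j=\lfloor\frac12\log n\rfloor$. With probability tending to one, the exponential order statistics of ranks $\lceil ne^{-j}\rceil$ and $\lceil ne^{-j-1}\rceil$ lie within $1/4$ of $j$ and $j+1$. By (2), the corresponding chord slope estimates $\theta$ with a relative error smaller than any power of $1/n$, although $K\sim K_\tau$.

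As in [10], the scale is assumed known. For $K_\tau$ with $\tau>1$, this affects the rate by less than any power of $n$. Indeed, let $s=\log n/\log_2n$. For $t\in\{s,2s,4s\}$, we have $ne^{-t}=n^{1-o(1)}$ and $K_\tau(t)/\log n\to\infty$. Hence, for every $\varepsilon>0$,

$$\log X_{(\lceil ne^{-t}\rceil)}=c+\theta K_\tau(t)+O_{\mathbb P}(n^{-1/2+\varepsilon}).$$

The ratio of the two increments of $K_\tau$ equals $2^\tau$. A Pickands-type ratio, as in [17], therefore recovers $\tau$ and then $\theta$ with an error $O_{\mathbb P}(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$. The exact risk for unknown $\tau$ is not determined here.

## 5 Proofs

We write $X_i=\bar F^{\leftarrow}(e^{-E_i})$ and $Z_i=K(E_i)$, where the $E_i$ are independent standard exponential variables. By (2), as soon as $E_{(k)}\ge1$,

$$|\log X_{(j)}-c-\theta Z_{(j)}|\le C\theta e^{\rho Z_{(k)}}\quad\text{for all }j\le k. \tag{7}$$

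The letter $B$ denotes positive constants which may change from line to line.

### 5.1 Preliminary lemmas

Lemmas 1 to 5 are proved in the appendix. Let $e_\eta(y)=(1+\eta y)^{-1/\eta}$ for $y>-1/\eta$, with $e_0(y)=e^{-y}$ and $1/0=\infty$. The first lemma collects standard consequences of the von Mises condition.

**Lemma 1** *Let $\varphi$ satisfy $(\mathbf V(\eta))$ and put $\varphi_x(y)=\varphi(x+a(x)y)/\varphi(x)$. As $x\to\infty$:*

*(i) Locally uniformly in $y>-1/\eta$, we have $x+a(x)y\to\infty$, $a(x+a(x)y)/a(x)\to1+\eta y$, $\varphi_x\to e_\eta$ and $\varphi_x'\to e_\eta'$.*

*(ii) If $0<p<1/\eta$, then for large $x$ and all $y\ge0$, $\varphi_x(y)\le B(1+y)^{-p}$ and $\varphi_x'(y)^2/\varphi_x(y)\le B(1+y)^{-p-2}$.*

*(iii) $\int_x^\infty\varphi\,/(a(x)\varphi(x))\to1/(1-\eta)\in[1,\infty]$. In particular, $a\varphi\to0$.*

The second lemma describes a small displacement of the far tail.

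**Lemma 2** *Let $V$ be a random variable with a density $\varphi$ near $+\infty$ satisfying $(\mathbf V(\eta))$. Let $x_n\to\infty$, $a_n=a(x_n)$, and suppose $\kappa_n=na_n\varphi(x_n)\to\infty$. Let $D$ be a Lipschitz function vanishing on $(-\infty,y_-]$ for some $y_->-1/\eta$, and ultimately constant if $\eta=1$. Put*

$$\psi_{n,h}(x)=x-h\kappa_n^{-1/2}a_nD\Big(\frac{x-x_n}{a_n}\Big),\qquad J(D)=\int_{y_-}^\infty\frac{((e_\eta D)')^2}{e_\eta}.$$

*Let $P_{n,h}$ be the law of $n$ independent copies of $\psi_{n,h}^{-1}(V)$. Then, under $P_{n,0}$ and for every bounded sequence $h=h_n$,*

$$\log\frac{dP_{n,h}}{dP_{n,0}}=h\Delta_n-\frac{h^2}2J(D)+o_{\mathbb P}(1),\qquad\Delta_n\xrightarrow{d}\mathcal N(0,J(D)). \tag{8}$$

The next lemma, which is the key to the lower bounds, provides least favourable families in $\mathcal F$.

**Lemma 3** *Let $K$ be regular.*

*(i) There exist $F_n\in\mathcal F$ such that $F_n^{\otimes n}$ is contiguous to $F_0^{\otimes n}$ and $r_n(\theta(F_n)-1)$ has a finite non-zero limit.*

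*(ii) If $K$ is super-heavy, there exist $H_n\to\infty$ and $F_{n,h}\in\mathcal F$, $|h|\le H_n$, with $F_{n,0}=F_0$ and $\theta(F_{n,h})=1+h/r_n$, such that $P_{n,h}=F_{n,h}^{\otimes n}$ satisfies (8) with $J(D)$ replaced by $1$. Moreover, uniformly in $|h|\le H_n$ and $p\le1/n$,*

$$\frac{\log x_p(F_{n,h})}{K(\log(1/p))}=\theta(F_{n,h})+o(1/r_n). \tag{9}$$

The following two lemmas deal with the estimators under $F_0$.

**Lemma 4** *Suppose $(\mathbf R_1(\gamma))$ holds, $\alpha\ge0$ and $\alpha>\gamma-1/2$. Then $\mu_\alpha\sim K'/(1+\alpha-\gamma)$. Under $F_0$, for every intermediate sequence $(k_n)$, $\sqrt{k_n}(\hat\theta_n^{(\alpha)}(k_n)-1)\xrightarrow{d}\mathcal N(0,\sigma_\alpha^2)$, where*

$$\sigma_\alpha^2=\gamma^2+\frac{(1+\alpha)^2}{1+2\alpha-2\gamma}=(1+\gamma)^2+\frac{(\alpha-2\gamma)^2}{1+2\alpha-2\gamma}.$$

**Lemma 5** *Suppose $(\mathbf R_2(\eta))$ holds. Then $Z_{(j_0)}=\zeta_0+o_{\mathbb P}(1)$. For fixed $m$, the sum $A_{n,m}$ of the absolute values of the coefficients of the $\log X_{(j_i)}$ in (5) tends to $0$ and, under $F_0$, $r_n(\check\theta_n(m)-1)\xrightarrow{d}\mathcal N(0,\nu_m)$. Moreover, $\nu_m\to1$ as $m\to\infty$.*

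The last lemma is the local form of Hájek's theorem ([12], Theorem 4.1), which we quote.

**Lemma 6** *Suppose that (8) holds with $J(D)$ replaced by $1$. For statistics $T_n$, let $M_n(H)=\sup_{|h|\le H}\mathbb E_{n,h}L(T_n-h)$. Then $\lim_{H\to\infty}\liminf_nM_n(H)\ge\mathbb EL(N)$. If $\limsup_nM_n(H)\le\mathbb EL(N)$ for all $H$, then $T_n-\Delta_n\to0$ in $P_{n,0}$-probability.*

### 5.2 Proofs of the main results

**Proof of Proposition 1** – At $w=\log K(t)$, we have

$$f(w)=e^{-t}\frac{K(t)}{K'(t)},\qquad\frac1{f(w)}\int_w^\infty f=\frac{K'(t)}{K(t)},\qquad\frac d{dw}=\frac K{K'}\frac d{dt}. \tag{10}$$

(i) Logarithmico-exponential functions form a field closed under differentiation, and each of them is ultimately of constant sign and monotone [14]. Hence $K''/K'$ has a limit, which is non-negative because $K$ is unbounded. If it is finite, $(\mathbf R_1(\gamma))$ holds.

Otherwise $K'/K\to\infty$ by l'Hôpital's rule. By (10), $f\to0$ and $f'<0$ ultimately, and both $a=-f/f'$ and $a'$ have limits. The limit $\eta$ of $a'$ is non-negative since $a>0$. It is at most $1$, since otherwise $f(w)\ge B/w$ ultimately. By l'Hôpital's rule and (10), $a$ has the same limit as $K'/K$, so $(\mathbf R_2(\eta))$ holds.

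(ii) The first claim follows from l'Hôpital's rule, and the second from (10) and Lemma 1(iii).

(iii) Under $(\mathbf R_1(\gamma))$, $-\log\bar G(z)=K^{\leftarrow}(z)=o(z)$. Under $(\mathbf R_2(\eta))$, $(\log(f/a))'\to0$. In both cases $\log I(z)=o(z)$, and (3) gives the first two claims. Under $(\mathbf R_2(\eta))$, $\log z_n-\log_2n=O(1)=o(a(\log_2n))$, and Lemma 1(i) gives the last one. ∎

**Proof of Theorem 1** – (i) Suppose that $\tilde\theta_n$ attains $(v_n)$ and that $v_n/r_n\to\infty$ along a subsequence. Along it, $r_n(\tilde\theta_n-1)$ tends in probability to $0$ under $F_0$, and to a non-zero constant under the distributions $F_n$ of Lemma 3(i). This contradicts contiguity.

(ii) Let $T_n=r_n(\tilde\theta_n-1)$. Under $F_{n,h}$, $r_n(\tilde\theta_n/\theta-1)=(T_n-h)/(1+h/r_n)$. Since $\sup_x|L(x/\theta)-L(x)|\to0$ as $\theta\to1$, we have $\mathcal R_n(\tilde\theta_n)\ge M_n(H)-o(1)$ for each $H$. Lemma 6 gives the result. Its second part also shows that

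$$\tilde\theta_n\text{ minimax}\ \Longrightarrow\ r_n(\tilde\theta_n-1)\xrightarrow{d}\mathcal N(0,1)\text{ under }F_0. \tag{11}$$

∎

**Proof of Theorem 2** – Both estimators are linear in the $\log X_{(j)}$, with coefficients summing to zero. Let $\theta_n^0$ be the value of the estimator on the sample $(e^{Z_i})$, whose law is $F_0$. The bounds below do not depend on $F$, which gives the uniformity.

(i) Let $t_n=K^{\leftarrow}(z_n)$. We have $k_n\sim(1+\gamma)^2r_n^2$ and $E_{(k_n)}-t_n=O_{\mathbb P}(1/r_n)$. Since $K'=O(K)$,

$$Z_{(k_n)}-z_n=O_{\mathbb P}(z_n/r_n)=o_{\mathbb P}(1). \tag{12}$$

By summation by parts, the sum in (4) is a convex combination of the $\log(X_{(j)}/X_{(k_n)})$, $j<k_n$. Then (7), (12) and (3) yield

$$\Big|\frac{\hat\theta_n^{(\alpha)}(k_n)}\theta-\theta_n^0\Big|\le\frac{2Ce^{\rho Z_{(k_n)}}}{\mu_\alpha(\log(n/k_n))}=O_{\mathbb P}\Big(\frac1{r_nK'(t_n)}\Big)=o_{\mathbb P}(1/r_n),$$

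because $K'\to\infty$. Lemma 4 gives the limit law.

(ii) By Lemma 5, we can choose $m_n\to\infty$ so slowly that $A_{n,m_n}\le1$ for large $n$ and $r_n(\theta_n^0-1)\xrightarrow{d}\mathcal N(0,1)$. This choice depends only on $K$, since $r_n^2\sim nI(\log n)$. By (7),

$$|\check\theta_n(m_n)/\theta-\theta_n^0|\le Ce^{\rho Z_{(j_0)}}=o_{\mathbb P}(1/n),$$

because $\zeta_0/\log n\to\infty$.

The last claim follows from Theorem 1(ii), taking $\alpha=2\gamma$ in (i). ∎

**Proof of Theorem 3** – We first show that, for every regular scale,

$$\int^\infty wI(e^w)\,dw<\infty. \tag{13}$$

Under $(\mathbf R_1(\gamma))$, Proposition 1(ii) gives $\bar G(z)\le z^{-1/(1+\gamma)}$ for large $z$, which implies (13). Under $(\mathbf R_2(\eta))$, $I(e^w)\le-2f'(w)$ beyond some $w_0>0$. Integrating by parts, $-\int_{w_0}^{w_1}wf'(w)\,dw\le w_0f(w_0)+1$ for all $w_1>w_0$, and (13) follows again.

If $z_n<\log n/(4|\rho|)$, then (3) gives $I(z_n)\le n^{-1/2}$. Therefore, for large $n$,

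$$r_n^2/n=I(z_n)\le n^{-1/2}+I\big(\log n/(4|\rho|)\big). \tag{14}$$

By monotonicity, $w^2I(e^w)\le\frac83\int_{w/2}^wvI(e^v)\,dv\to0$, and (14) yields (i). Comparing series and integrals, with $w=\log(\log n/(4|\rho|))$, we deduce from (13) and (14) that $(r_n)$ satisfies (6). By Theorem 1(i), so does every attainable rate.

Conversely, assume (6). Let $n_j$ be the first integer such that $\log_3n\ge j$. The sum of $\log_2n/(n\log n)$ over $n_{j-1}\le n<n_j$ is of exact order $e^{2j}$. Since $v_n^2/n$ is ultimately non-increasing, the numbers $b_j=e^{2j}v_{n_j}^2/n_j$ are summable. Choose $W_j\ge1$ with $W_j\to\infty$ and $\sum b_jW_j<\infty$, and consider the probability density on $\mathbb R$

$$\chi(x)\propto\sum_{j\ge1}\frac{b_j}{1+(x-j)^2/W_j^2}.$$

The logarithmic derivative of the $j$th term is bounded in absolute value by $\min(1/W_j,2/|x-j|)$. This bound tends to $0$ as $x\to\infty$, uniformly in $j$, so $\chi'/\chi\to0$.

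Let $K(t)=\exp\exp Q(t)$, where $Q(t)$ is the upper quantile of $\chi$ of order $e^{-t}$. Then $f(w)=\chi(\log w)/w$, and $(\mathbf R_2(1))$ holds with $a(w)=w$. Moreover, $\chi\ge Bb_j$ on $[j,j+1]$. For $n_j\le n<n_{j+1}$ and large $j$, Proposition 1(iii) thus gives

$$r_n^2\sim\frac{n\,\chi(\log_3n)}{2(\log_2n)^2}\ge Bnb_je^{-2j}\ge Bv_n^2 .$$

By Theorem 2(ii), $(v_n)$ is attainable. ∎

**Proof of Proposition 2** – (i) If $\gamma=0$, Theorem 2 applies. Let $0<\gamma<1/2$ and suppose that $\hat\theta_n^{(0)}(k_n)$ is minimax. By (11) and Lemma 4, $k_n\sim\sigma_0^2r_n^2$. Hence $\log(n/k_n)=K^{\leftarrow}(z_n)-d+o(1)$, where $d=\log(\sigma_0^2/(1+\gamma)^2)>0$. Since $K'/K\to\gamma$, we get $Z_{(k_n)}/z_n\to e^{-\gamma d}<1$ and $Z_{(\lfloor k_n/2\rfloor)}-Z_{(k_n)}\to\infty$ in probability.

Now let $\log X=Z-Ce^{\rho Z}$, which defines an element of $\mathcal F$ with $\theta=1$. With probability tending to one, the estimator exceeds its value on $(e^{Z_i})$ by

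$$\frac{C}{(k_n-1)\mu_0(\log(n/k_n))}\sum_{j<k_n}\big(e^{\rho Z_{(k_n)}}-e^{\rho Z_{(j)}}\big)\ge\frac{Be^{\rho Z_{(k_n)}}}{\log n}.$$

By (3), $r_ne^{\rho Z_{(k_n)}}$ grows like a positive power of $n$. The risk at this distribution therefore tends to $\sup L>\mathbb EL(N)$, a contradiction.

(ii) Under $(\mathbf R_2(\eta))$, the estimator $\check\theta_n(m_n)$ is minimax for every $\rho$. Under $(\mathbf R_1(\gamma))$, $zg(z)/\bar G(z)\to1/\gamma$ by Proposition 1(ii). Proposition 1(iii) then shows that $r_n^2(\rho_2)/r_n^2(\rho_1)\to(\rho_2/\rho_1)^{1/\gamma}<1$, the limit being $0$ if $\gamma=0$. The conclusion of (11) cannot hold for both rates. ∎

**Proof of Theorem 4** – By (2), (12) and Lemma 5, uniformly on $\mathcal F$,

$$\frac1\theta\log\frac{\hat x_{p_n}}{x_{p_n}}=\Big(\frac{\theta_n^*}\theta-1\Big)(d_n-z)+(Z_{(k)}-z)+O_{\mathbb P}(1/r_n).$$

Under $(\mathbf R_1(\gamma))$, $z=O(\log n)=o(d_n)$, and (12) gives $Z_{(k)}-z=o_{\mathbb P}(d_n/r_n)$. Under $(\mathbf R_2(\eta))$, $d_n\ge n$ for large $n$, $z$ is at most a power of $\log n$, and $Z_{(k)}-z=o_{\mathbb P}(1)$. In both cases, the limit law follows from Theorem 2.

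For the lower bound, let $T_n=r_n(\log\tilde x_n/d_n-1)$. By (9), under $F_{n,h}$ we have $T_n-h=(r_n/d_n)\log(\tilde x_n/x_{p_n})+o(1)$. Since $L$ is uniformly continuous, Lemma 6 applies as in Theorem 1.

Finally, $\hat x_{p_n}$ is uniformly consistent if $d_n=o(r_n)$. If $r_n/d_n$ is bounded along a subsequence, a uniformly consistent estimator would have a risk tending to $0$ along it, which the lower bound excludes. ∎

**Proof of Corollary 1** – The first claim is Theorem 2(i) with $\alpha=\gamma=0$. Write $r_n^2=ne^{-t_n}$. Equation (3) reads $\log n-t_n=2|\rho|(t_n^\tau-1)/\tau$, so that

$$t_n=s_n\big(1-(t_n+O(1))/\log n\big)^{1/\tau}.$$

Since $t_n=o(\log n)$, we obtain first $t_n\sim s_n$ and then the stated expansion. ∎

## Appendix: Proof of auxiliary results

**Proof of Lemma 1** – (i) The first limit follows from $a(x)/x\to\eta$, and the second from the mean value theorem. Hence $\varphi_x'/\varphi_x\to-1/(1+\eta y)$ locally uniformly, and integration gives the other two.

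(ii) For $j\in\{0,2\}$, $(\log(\varphi/a^j))'=-(1+j\eta+o(1))/a$. Given $\varepsilon\in(0,1)$, for large $x$ and all $y\ge0$ we have $a(x+a(x)y)\le a(x)(1+(\eta+\varepsilon)y)$. Integrating,

$$\frac{(\varphi/a^j)(x+a(x)y)}{(\varphi/a^j)(x)}\le(1+(\eta+\varepsilon)y)^{-(1+j\eta-\varepsilon)/(\eta+\varepsilon)} .$$

The exponent tends to $-(1/\eta+j)$ as $\varepsilon\to0$. It remains to note that $\varphi'^2/\varphi\le2\varphi/a^2$ ultimately.

(iii) The ratio equals $\int_0^\infty\varphi_x$. Use dominated convergence if $\eta<1$ and Fatou's lemma if $\eta=1$. ∎

**Proof of Lemma 2** – Let $\varepsilon=h\kappa_n^{-1/2}$ and $y=(x-x_n)/a_n$. For large $n$, $\psi_{n,h}$ is an increasing bijection of $\{y\ge y_-\}$ onto itself and is the identity elsewhere. On this set, one observation has density $(\kappa_n/n)s_{n,\varepsilon}^2$ in the variable $y$, where

$$s_{n,\varepsilon}^2(y)=\varphi_{x_n}(y-\varepsilon D(y))\,(1-\varepsilon D'(y))>0 .$$

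For almost every $y$, as $n\to\infty$ and $\varepsilon\to0$, Lemma 1(i) gives

$$\partial_\varepsilon s_{n,\varepsilon}=-\frac{s_{n,\varepsilon}}2\Big(D\,\frac{\varphi_{x_n}'}{\varphi_{x_n}}(y-\varepsilon D)+\frac{D'}{1-\varepsilon D'}\Big)\to-\frac{(e_\eta D)'}{2\sqrt{e_\eta}}.$$

For small $\varepsilon$, the ratio $(y-\varepsilon D(y)-y_-)/(y-y_-)$ lies in $[1/2,3/2]$. By Lemma 1(i, ii),

$$(\partial_\varepsilon s_{n,\varepsilon})^2\le B\big(D'^2(1+|y|)^{-p}+D^2(1+|y|)^{-p-2}\big).$$

This bound is integrable: take $p>1$ if $\eta<1$, and recall that $D$ is ultimately constant if $\eta=1$. By dominated convergence, uniformly for bounded $h$,

$$\sqrt{\kappa_n}\,(s_{n,\varepsilon}-s_{n,0})+h\frac{(e_\eta D)'}{2\sqrt{e_\eta}}\to0\quad\text{in }L^2(dy).$$

Let $1+\xi_{n,h}$ be the square root of the likelihood ratio of one observation. Under $P_{n,0}$, the last display gives $n\mathbb E\xi_{n,h}^2=h^2J(D)/4+o(1)$ and $n\mathbb E(\xi_{n,h}-h\xi_{n,1})^2\to0$. Since $\xi_{n,h}\to0$ for almost every $y$, it also gives the Lindeberg condition $n\mathbb E[\xi_{n,h}^2;|\xi_{n,h}|>\delta]\to0$ for all $\delta>0$. Besides, $2\mathbb E\xi_{n,h}=-\mathbb E\xi_{n,h}^2$. Summing over the sample,

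$$2\sum\log(1+\xi_{n,h})=2\sum\xi_{n,h}-\sum\xi_{n,h}^2+o_{\mathbb P}(1)=h\Delta_n-\frac{h^2}2J(D)+o_{\mathbb P}(1),$$

where $\Delta_n=2\sum(\xi_{n,1}-\mathbb E\xi_{n,1})$. The Lindeberg–Feller theorem concludes the proof. ∎

**Proof of Lemma 3** – *Step 1: the displacement.* We apply Lemma 2 as follows.

- Under $(\mathbf R_1(\gamma))$, take $V=Z$ and $x_n=z_n$. At $z=K(t)$, $-g'/g=(1+K''/K')/K'$. Thus $g$ satisfies $(\mathbf V(\eta))$ with $a(z)=K'(t)/(1+\gamma)$ and $\eta=\gamma/(1+\gamma)<1$. Put $D_0(y)=y+\eta$ and $J_0=1-\eta$. Then $r_n^2=J_0\kappa_n$.
- Under $(\mathbf R_2(\eta))$, take $V=\lambda(Z)$, where $\lambda$ is an increasing bijection of $\mathbb R$ equal to $\log$ on $[1,\infty)$, and $x_n=\log z_n$. Put $D_0=1$ and $J_0=1/(1+\eta)$. Then $r_n^2=J_0\kappa_n/a_n^2$.

In the first case, $(e_\eta D_0)'=(1-\eta)(1-y)e_\eta/(1+\eta y)$. In the second, $(e_\eta D_0)'=-e_\eta/(1+\eta y)$. The integrals $\int_0^\infty y^i(1+\eta y)^{-2}e_\eta(y)\,dy$ equal $1/(1+\eta)$ for $i=0,1$, and $2/(1-\eta^2)$ for $i=2$ and $\eta<1$. In both cases, therefore,

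$$\int_0^\infty\frac{((e_\eta D_0)')^2}{e_\eta}=J_0 .$$

Let $\delta\in(0,1/2)$ and set $D=D_0$ on $[-\delta,\infty)$. For $y<-\delta$, let $v(y)=\int_y^{-\delta}e_\eta$. Since $\eta\le1$, $v(y)\to\infty$ as $y\downarrow-1/\eta$. We can thus complete the definition by

$$(e_\eta D)(y)=(e_\eta D_0)(-\delta)\,(1-\delta v(y))_+,\qquad -1/\eta<y<-\delta,$$

and $D=0$ further to the left. This function satisfies the assumptions of Lemma 2. The region $y<-\delta$ contributes $\delta\,(e_\eta D_0)(-\delta)^2$ to $J(D)$. Hence $J(D)\to J_0$ as $\delta\to0$.

*Step 2: membership of $\mathcal F$.* Fix $\delta$ and let $h$ be bounded. Define $\log X=q(Z)$, with $q=\psi_{n,h}^{-1}$ in the first case and $q=\lambda^{-1}\circ\psi_{n,h}^{-1}\circ\lambda$ in the second. For large $n$, $q(0)=0$ and $q$ is affine with slope $\theta$ on $[z_*,\infty)$, where respectively

$$\theta=(1-h\kappa_n^{-1/2})^{-1},\quad z_*=z_n-(\delta+o(1))a_n\qquad\text{or}\qquad\theta=e^{ha_n\kappa_n^{-1/2}},\quad z_*=z_ne^{-\delta a_n}/\theta .$$

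In both cases, $r_n(\theta-1)=h\sqrt{J_0}+o(1)$ and $z_*\le z_n$, and $z_n-z_*\to\infty$ if $K$ is super-heavy.

The derivative of $q^{-1}$ is $1-h\kappa_n^{-1/2}D'$ in the first case. In the second case it is this quantity multiplied by $\exp(-ha_n\kappa_n^{-1/2}D)$, with $D$ bounded. Consequently $|q'/\theta-1|\le B|h|/r_n$ almost everywhere, with $B$ depending on $\delta$. Since $1/r_n=e^{\rho z_n}$,

$$|q'(z)/\theta-1|\le B|h|e^{\rho z_n}\mathbf 1\{z\le z_*\}\le B|h|e^{\rho(z_n-z_*)}e^{\rho z}.$$

Integrating over $(z,\infty)$ shows that (2) holds as soon as $B|h|e^{\rho(z_n-z_*)}\le C|\rho|$. This is always true for a small fixed $h\neq0$. As (8) implies contiguity, (i) is proved.

*Step 3: the super-heavy case.* The last inequality now holds for all bounded $h$ when $n$ is large. Integrating over $(0,z)$ instead gives $|q(z)-\theta z|\le B|h|z_n/r_n$ for $z\ge0$. Since $z_n=o(K(\log n))$, this yields (9) for bounded $h$.

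Take $r_n(\theta-1)$ as the new parameter. Then (8) holds with information $J(D)/J_0$. All these properties hold for each fixed $\delta$, uniformly on bounded sets of parameters. Letting $\delta=\delta_n\to0$ and $H_n\to\infty$ slowly enough proves (ii). ∎

**Proof of Lemma 4** – Fix $\gamma'\in(\gamma,\alpha+1/2)$. As $t\to\infty$, $K'(t+s)/K'(t)\to e^{\gamma s}$, and this ratio is at most $e^{\gamma's}$ for all $s\ge0$ when $t$ is large. This gives the equivalent of $\mu_\alpha$. Since $\mu_\alpha'=(1+\alpha)\mu_\alpha-K'$, it also gives $\mu_\alpha'/\mu_\alpha\to\gamma$.

Let $T=E_{(k_n)}$ and $k=k_n-1$. By Rényi's representation, the sum in (4) equals

$$\Sigma=\int_0^\infty S(s)^{1+\alpha}K'(T+s)\,ds,$$

where $S$ is the empirical survival function of $k$ standard exponential variables independent of $T$. The process $e^sS(s)$ is a martingale with mean one, so $\sup_se^sS(s)\le M$ with probability at least $1-1/M$. On this event, with $d(s)=S(s)-e^{-s}$,

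$$\big|S(s)^{1+\alpha}-e^{-(1+\alpha)s}-(1+\alpha)e^{-\alpha s}d(s)\big|\le B_Me^{-\alpha s}\min\big(|d(s)|,e^sd(s)^2\big).$$

Since $\mathbb Ed(s)^2\le e^{-s}/k$, the expectation of $\sqrt k$ times this minimum is at most $\min(e^{-s/2},k^{-1/2})$. Also, $\sqrt k\,\mathbb E|d(s)|\le e^{-s/2}$. Conditioning on $T$ and using dominated convergence, we obtain

$$\sqrt k\,\frac{\Sigma-\mu_\alpha(T)}{K'(T)}=(1+\alpha)\sqrt k\int_0^\infty e^{(\gamma-\alpha)s}d(s)\,ds+o_{\mathbb P}(1).$$

The integral is a centered mean of $k$ independent copies of $\int_0^Ee^{(\gamma-\alpha)s}ds$, whose variance is $(1+\alpha-\gamma)^{-2}(1+2\alpha-2\gamma)^{-1}$. Hence $\sqrt k(\Sigma/\mu_\alpha(T)-1)$ is asymptotically centered Gaussian with variance $(1+\alpha)^2/(1+2\alpha-2\gamma)$, and asymptotically independent of $T$.

Finally, $\sqrt k(T-\log(n/k_n))\xrightarrow{d}\mathcal N(0,1)$ and $\mu_\alpha'/\mu_\alpha\to\gamma$. The factor $\mu_\alpha(T)/\mu_\alpha(\log(n/k_n))$ therefore adds $\gamma^2$ to the variance. ∎

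**Proof of Lemma 5** – Put $a_0=a(\omega_0)$ and $\kappa=na_0f_0$. Since $\omega_0-\log_2n=o(a(\log_2n))$, Lemma 1 and Proposition 1(iii) give $r_n^2\sim nf_0/((1+\eta)a_0)$ and $\kappa=o(n)$. Lemma 1(i) also gives

$$\frac{f_i-f_{i+1}}{f_0}\to p_i=\int_{i/m}^{(i+1)/m}\frac{e_\eta(y)}{1+\eta y}\,dy,\qquad\frac{u_i-u_{i+1}}{a_0f_0}\to q_i=\int_{i/m}^{(i+1)/m}e_\eta(y)\,dy .$$

Thus $a_0\pi_i\to p_i/q_i$, and the coefficients of the $R_i$ in (5) converge. Since $\zeta_i-\zeta_0\to\infty$ for $i\ge1$, we get $A_{n,m}\to0$.

We have $\omega_i=O(\log_2n)$ and $\log f(w)=o(w)$. Hence $\kappa=n^{1-o(1)}$ and, on $[\zeta_i-1,\zeta_i+1]$, $1/g$ is at most a power of $\log n$ while $g'/g$ is bounded. The variable $\bar G(Z_{(j_i)})$ is the $j_i$th smallest of $n$ uniform variables, so $N_i=\bar G(Z_{(j_i)})-u_i=O_{\mathbb P}(\sqrt{u_0/n})$. A Taylor expansion of $\bar G^{\leftarrow}$ yields

$$Z_{(j_i)}=\zeta_i-\zeta_iN_i/f_i+O_{\mathbb P}(n^{-3/4}).$$

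In particular, $Z_{(j_0)}=\zeta_0+o_{\mathbb P}(1)$. For $i\ge1$, $\zeta_0/\zeta_i\le e^{-a_0/m}$, so that under $F_0$,

$$f_i(R_i-1)=-N_i+O_{\mathbb P}\big(e^{-a_0/m}\sqrt{u_0/n}+n^{-3/4}\big)=-N_i+o_{\mathbb P}(\sqrt\kappa/n).$$

The last equality uses $e^{-2a_0/m}u_0=o(a_0f_0)$. This follows from Lemma 1(iii) if $\eta<1$, and from $a_0\sim\omega_0$ and $f_0=\omega_0^{-1+o(1)}$ if $\eta=1$.

Write the uniform order statistics as $\Gamma_j/\Gamma_{n+1}$, where the $\Gamma_j$ are partial sums of independent standard exponential variables. Since $\kappa=o(n)$,

$$n(N_i-N_{i+1})=\Gamma_{j_i}-\Gamma_{j_{i+1}}-(j_i-j_{i+1})+o_{\mathbb P}(\sqrt\kappa).$$

After division by $\sqrt\kappa$, these variables converge to independent $\mathcal N(0,q_i)$ variables. Substituting in (5),

$$\sqrt{nf_0/a_0}\,\big(\check\theta_n(m)-1\big)\xrightarrow{d}\mathcal N(0,1/S_m),\qquad S_m=\sum_{1\le i<m^2}p_i^2/q_i .$$

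Thus $\nu_m=1/((1+\eta)S_m)$. The ratio $p_i/q_i$ is a value of $1/(1+\eta y)$ on the $i$th cell. Therefore $S_m\to\int_0^\infty(1+\eta y)^{-2}e_\eta(y)\,dy=1/(1+\eta)$ as $m\to\infty$, and $\nu_m\to1$. ∎
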